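# Channel Hardening for Model Broadcast in Massive MIMO: Exact Limits and Optimal Complex-Linear Precoders Under Energy and Spectral Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—In analog federated learning (FL), a base station broadcasts a linear function of the model to all users. Convergence analysis for massive multi-input-multi-output (MIMO) networks has assumed that this downlink hardens. We determine how far it can harden. We consider single-antenna users in i.i.d. Rayleigh fading and channel-independent complex-linear precoders of rate $R\le1$, with any number of antennas and any block length. The energy may exceed its average budget by up to a factor of four in any symbol direction or temporal mode. For $R<1$, we prove that the best achievable eigenvalue distribution is geometric, simultaneously for the zero-forcing (ZF) error, the minimum mean-squared error (MMSE) and the mutual information, at every signal-to-noise ratio. In particular, the ZF error is at least $R^{-1}\ln\frac1{1-R}$ times its hardened value. The bounds are approached, as the array grows, by a precoder that multiplies homogeneous polynomials. At $R=1$, no array is better than one antenna. Under flat power limits, the polynomial precoder is exactly and uniquely optimal for every array size $M\ge2$ and every rate $(k+1)/(M+k)$. We also show that the Alamouti code is optimal, for every $M\ge2$, among rate-one trace-orthogonal, temporally white precoders that use conjugation.**

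***Index Terms*—Channel hardening, federated learning, massive MIMO, random matrices, space-time codes.**

## I. Introduction

Every round of federated learning (FL) begins with a broadcast of the global model from the base station (BS). Users restart their training from what they receive, so downlink (DL) errors enter the iterates directly. Mu, Garg and Ratnarajah [1] studied this effect in a massive MIMO cell with linear processing. They concluded that the DL matters more than the uplink.

Their DL error formula rests on channel hardening. The outer product of a user's channel with itself is replaced by a multiple of the identity [1, Sec. III-C], so any isometric precoder appears to give a link without fading. For a single-antenna user, however, this outer product has rank one. A fixed beam has an exponentially distributed gain whatever the array size, and its ZF error has infinite mean.

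One may hope to repair this step. A model has many weights, so the BS can spread a long block over all antennas and many channel uses, and it can spend extra bandwidth. The question is how much hardening the best such precoder provides. This is an optimization over matrix tuples of unbounded size. We solve it for complex-linear precoders under the power constraints of Section II.

### A. Linear broadcast and hardening

*1) Noisy links in FL:* The signal-to-noise ratio (SNR) needed for convergence is studied in [2], [3], where the link errors are given as parameters. Hardening is used for aggregation in [4], and for aggregation and broadcast in [5]. Those schemes rely on channel knowledge at the BS and on an array that is large relative to the number of users.

*2) Space-time codes:* The mutual information of a large array hardens when the input is unrestricted [6]. Linear encoding of a fixed number of symbols leads to the linear dispersion codes of [7], [8], which were optimized numerically. Toeplitz and related codes give full diversity with linear receivers at rates near one [9], [10]. The Alamouti code [11] and other orthogonal designs [12] use conjugation, and have been applied to massive MIMO broadcast in [13]. We know of no earlier tight bound on the error of linear codes that holds for all array sizes and block lengths.

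*3) Gaussian matrices:* The effective channel of a linear code is a Gaussian matrix with correlated entries. Noncommutative Khintchine inequalities [14], [15] and the estimates of Haagerup and Thorbjørnsen [16] control such matrices through the two variance matrices that we also use. They show that the spectrum cannot spread too much. We need the opposite conclusion, with sharp constants.

Gaussian integration by parts is standard in this area; see [15]. Our polynomial precoder consists of bosonic creation operators [17], and its smallest singular value is a case of Bombieri's inequality [18]. The idea of optimality for all completely monotone costs at once is due to Cohn and Kumar [19].

### B. Contributions

All results concern single-antenna users in i.i.d. Rayleigh fading. Table I lists their scope.

1) *Exact limit of hardening:* The eigenvalue distribution of every admissible complex-linear precoder is no better, in Laplace transform, than a geometric law (exponential at rate one). This gives tight bounds on the ZF error, the MMSE and the mutual information.

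2) *Optimal finite precoders:* Under flat power limits, polynomial multiplication is exactly optimal at its own rate and array size, against competitors of any block length. It is the only optimum, up to repetition and unitary changes of basis.

3) *Conjugation:* At rate one, no trace-orthogonal white precoder on any array outperforms the two-antenna Alamouti code.

4) *Learning:* The MMSE bound survives perfect channel knowledge at the BS when the number of users grows at a fixed array size. The ZF bound determines the least error floor of federated averaging on an isotropic quadratic task.

**TABLE I. Scope of the results.**

| Result | Precoders | Power constraint | Rate | Tightness |
|---|---|---|---|---|
| Theorem 3 | complex-linear | average, with peaks up to a factor 4 | $R\le1$ | as $M\to\infty$; exact at $R=1$ |
| Theorem 5 | complex-linear | flat | $R<1$ | exact at $R=\frac{k+1}{M+k}$ |
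| Theorem 7 | real-linear | trace-orthogonal, white | $R=1$ | exact for all $M\ge2$ |

*Organization*

Section II gives the model, Section III the results and Section IV numerical values. Section V concludes. The proofs are in the appendices.

*Notations*

$\bar{\mathbf B}$, $\mathbf B^T$ and $\mathbf B^H$ are the conjugate, transpose and Hermitian transpose of $\mathbf B$. We write $\langle\mathbf B,\mathbf C\rangle=\operatorname{tr}\mathbf B^H\mathbf C$, and $\preceq$ for the semidefinite order. Derivatives in complex variables are Wirtinger derivatives. $\Gamma_M$ is a sum of $M$ independent unit-mean exponential variables.

## II. System Model

A BS with $M$ antennas serves $N$ single-antenna users. The $W$ real weights are paired into complex symbols, divided by a fixed scale $\sqrt2\sigma_w$, and split into blocks $\mathbf s\in\mathbb C^K$.

### A. Broadcasting the model

A *complex-linear precoder* is a tuple $\mathbf A_1,\dots,\mathbf A_M\in\mathbb C^{n\times K}$ with $n\ge K$. Antenna $a$ sends $\mathbf A_a\mathbf s$ over $n$ channel uses, so the rate is $R=K/n$. A user with channel $\mathbf h\in\mathbb C^M$ receives

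$$\mathbf y=\mathbf A(\mathbf h)\mathbf s+\mathbf z,\qquad \mathbf A(\mathbf h)=\sum_{a=1}^Mh_a\mathbf A_a,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_n).\tag{1}$$

For single-antenna users, the DL of [1] is the case where $n=K$ and each $\mathbf A_a$ is a multiple of the identity. Put

$$\mathbf G(\mathbf h)=\mathbf A(\mathbf h)^H\mathbf A(\mathbf h),\qquad\tilde{\mathbf G}(\mathbf h)=\mathbf A(\mathbf h)\mathbf A(\mathbf h)^H.$$

The eigenvalues of $\tilde{\mathbf G}$ are those of $\mathbf G$ together with $n-K$ zeros.

### B. Recovering the weights

The ZF error, the MMSE and the mutual information per symbol are

$$\varepsilon_{\rm ZF}=\tfrac1K\mathbb E\operatorname{tr}\mathbf G^{-1},\quad \varepsilon_{\rm MMSE}=\tfrac1K\mathbb E\operatorname{tr}(\mathbf I+\mathbf G)^{-1},\quad \mathcal I=\tfrac1K\mathbb E\ln\det(\mathbf I+\mathbf G).\tag{2}$$

We set $\operatorname{tr}\mathbf G^{-1}=\infty$ for singular $\mathbf G$. The last two quantities refer to $\mathbf s\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, for which the linear MMSE receiver is optimal among all receivers.

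### C. Assumptions on the channel and the power

Define

$$\mathbf T=\sum_a\mathbf A_a^H\mathbf A_a,\qquad\tilde{\mathbf T}=\sum_a\mathbf A_a\mathbf A_a^H.$$

The energy sent for a block is $\mathbf s^H\mathbf T\mathbf s$. For white symbols, $\tilde{\mathbf T}$ is the temporal covariance of the transmitted signal, summed over the antennas. Let $p>0$ be the energy budget per symbol, so that $pR$ is the budget per channel use.

**Assumption 1.** *(Fading)*: $\mathbf h\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$ is constant over the block and known to the user. The precoder does not depend on $\mathbf h$.

**Assumption 2.** *(Average power with bounded peaks)*: $\operatorname{tr}\mathbf T\le pK$, $\ \mathbf T\preceq4p\mathbf I_K$ and $\tilde{\mathbf T}\preceq4pR\mathbf I_n$.

**Assumption 3.** *(Flat power limits)*: $\mathbf T\preceq p\mathbf I_K$ and $\tilde{\mathbf T}\preceq pR\mathbf I_n$.

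Assumption 3 implies Assumption 2. We call a precoder *white* if it meets Assumption 3 with equality, as the precoder of [1] does. Assumption 2 also permits about 6 dB of power shaping, and covers Toeplitz codes of rate at least $1/4$. Perfect hardening would mean $\mathbf G=p\mathbf I$, and hence $\varepsilon_{\rm ZF}=1/p$.

## III. Limits of Downlink Hardening

### A. An identity and an inequality

Define a linear operator on $\mathbb C^{n\times K}$ by

$$\mathcal J_{\mathbf h}\mathbf B=\int_0^1e^{-(1-\tau)\tilde{\mathbf G}(\mathbf h)}\,\mathbf B\,e^{-\tau\mathbf G(\mathbf h)}\,d\tau .$$

**Lemma 1.** *Let $\varphi(x)=(1-e^{-x})/x$ and $\mathbf V(\mathbf h)=\mathbf A(\mathbf h)\varphi(\mathbf G(\mathbf h))$. Then*

$$\mathbf A(\mathbf h)^H\mathbf V=\mathbf I-e^{-\mathbf G},\qquad\mathbf V\mathbf A(\mathbf h)^H=\mathbf I-e^{-\tilde{\mathbf G}},\qquad\frac{\partial\mathbf V}{\partial h_a}=\mathcal J_{\mathbf h}\mathbf A_a.$$

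**Lemma 2.** *For $c\ge0$, let $\alpha=\int_0^1\tau e^{c(1-\tau)}d\tau$ and $\beta=\int_0^1(1-\tau)e^{-c\tau}d\tau$. The operator $\mathcal J_{\mathbf h}$ is self-adjoint, and for all $\mathbf B$,*

$$0\le\langle\mathbf B,\mathcal J_{\mathbf h}\mathbf B\rangle\le\langle\mathbf B,\ \alpha\mathbf Be^{-\mathbf G}+\beta e^{-\tilde{\mathbf G}}\mathbf B\rangle.\tag{3}$$

*Equality holds on the right if and only if $\mathbf B\mathbf G-\tilde{\mathbf G}\mathbf B=c\mathbf B$.*

*Proof:* Both lemmas are proved in Appendix A. ∎

The equality condition links eigenvalues that differ by exactly $c$. This is why the optimal spectra below are equally spaced.

### B. Arrays of any size

For $R<1$, let $\Lambda_R$ have the geometric law

$$\Pr\{\Lambda_R=(1-R)j\}=(1-R)R^{j-1},\qquad j=1,2,\dots$$

Let $\Lambda_1$ be exponential with mean one. In both cases $\mathbb E\Lambda_R=1$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For all $M$, all $n\ge K$ and all $\theta>0$,*

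$$\frac1K\mathbb E\operatorname{tr}e^{-\theta\mathbf G(\mathbf h)}\ \ge\ \mathbb Ee^{-\theta p\Lambda_R}=\begin{cases}\dfrac{1-R}{e^{\theta p(1-R)}-R},&R<1,\\[2mm] \dfrac1{1+\theta p},&R=1.\end{cases}\tag{4}$$

*Consequently,*

$$\varepsilon_{\rm ZF}\ge\frac1{pR}\ln\frac1{1-R},\qquad\varepsilon_{\rm MMSE}\ge\mathbb E\frac1{1+p\Lambda_R},\qquad\mathcal I\le\mathbb E\ln(1+p\Lambda_R).\tag{5}$$

*At $R=1$, a single antenna attains all these bounds. For every rational $R<1$, one sequence of white precoders of rate $R$, with $M\to\infty$, approaches all of them.*

*Proof:* The bounds are proved in Appendix B and their tightness in Appendix D. ∎

Thus at the bandwidth used in [1], spreading the model over antennas and time gives no improvement in (2) within this class. Extra bandwidth does help. A bandwidth expansion of $1+\epsilon$ leaves a ZF penalty of only about $\ln(1/\epsilon)$. The penalty exceeds one at every positive rate.

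### C. The polynomial precoder

Fix integers $M\ge2$ and $k\ge0$. Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in $x_1,\dots,x_M$. Give it the orthonormal basis $x^{\boldsymbol\nu}/\sqrt{\nu_1!\cdots\nu_M!}$, where $\nu_1+\dots+\nu_M=k$. Read $\mathbf s$ as an element of $\mathcal P_k$, and let antenna $a$ send

$$\mathbf A_a\mathbf s=\sqrt{\frac p{M+k}}\;x_a\,\mathbf s\ \in\mathcal P_{k+1}.\tag{6}$$

The channel then multiplies the model by the linear form $\sum_ah_ax_a$. Each antenna sends at most one scaled symbol in each channel use.

**Lemma 4.** *The precoder (6) is white, with $K=\binom{M+k-1}k$, $n=\binom{M+k}{k+1}$ and $R=\frac{k+1}{M+k}$. For every $\mathbf h$, the eigenvalues of $\mathbf G(\mathbf h)$ are*

$$\frac{p\|\mathbf h\|^2}{M+k}(j+1),\quad\text{with multiplicity }\binom{M-2+k-j}{M-2},\qquad j=0,\dots,k.\tag{7}$$

**Theorem 5.** *Let $M\ge2$ and $R<1$, and let Assumption 3 hold. Put*

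$$\Delta=\frac{p(1-R)}{M-1},\qquad\kappa=\frac{MR-1}{1-R}.$$

*If $\mathbf u$ is uniform on the unit sphere of $\mathbb C^M$, then for all $\theta>0$,*

$$\frac1K\mathbb E\operatorname{tr}e^{-\theta\mathbf G(\mathbf u)}\ \ge\ (M-1)e^{-\theta\Delta}\int_0^1(1-b)^{M-2}\big(1-b+be^{-\theta\Delta}\big)^\kappa\,db.\tag{8}$$

*Equality holds for some $\theta$, and then for all $\theta$, if and only if $\kappa$ is an integer $k\ge0$ and the precoder is a direct sum of copies of (6), up to unitary changes of basis in $\mathbb C^K$ and $\mathbb C^n$.*

*Proof:* Lemma 4 and Theorem 5 are proved in Appendix C. ∎

**Corollary 6.** *Fix $M\ge2$ and $R=(k+1)/(M+k)$, and let Assumptions 1 and 3 hold. Among precoders of all block lengths, (6) minimizes $\frac1K\mathbb E\operatorname{tr}f(\mathbf G)$ for every $f(x)=\int_0^\infty e^{-\theta x}\omega(d\theta)$ with $\omega$ a nonnegative measure. It also maximizes $\mathcal I$. For each criterion in (2), the only optimal precoders are those described in Theorem 5. The least ZF error is*

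$$\varepsilon_{\rm ZF}=\frac1{pR}\sum_{j=M-1}^{M+k-1}\frac1j.\tag{9}$$

*Proof:* See Appendix D. ∎

*Remark:* The spectrum (7) does not depend on the direction of $\mathbf h$. Since a worst case is no better than an average, (8) shows that (6) is also optimal for the worst channel of any given norm.

### D. Precoders with conjugation

A rate-one *real-linear* precoder takes $\mathbf x\in\mathbb R^{2n}$, the real and imaginary parts of $n$ symbols. Antenna $a$ sends $\mathbf A_a\mathbf x$, where $\mathbf A_a\in\mathbb C^{n\times2n}$. The criteria (2) apply with $\mathbf G=\Re[\mathbf A(\mathbf h)^H\mathbf A(\mathbf h)]$ and with $2n$ in place of $K$.

Such a precoder is *trace-orthogonal* if $\mathbf T=p\mathbf I_{2n}$ as a complex matrix, and *white* if $\tilde{\mathbf T}=2p\mathbf I_n$. Trace orthogonality is stronger than isometry, which fixes only $\Re[\mathbf T]$. The Alamouti code has both properties, and gives $\mathbf G=\frac p2(|h_1|^2+|h_2|^2)\mathbf I$.

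**Theorem 7.** *Under Assumption 1, let a rate-one real-linear precoder satisfy $\mathbf T\preceq p\mathbf I_{2n}$ and $\tilde{\mathbf T}\preceq2p\mathbf I_n$ as complex matrices. For all $M$, $n$ and $t>0$,*

$$\frac1{2n}\mathbb E\operatorname{tr}(t\mathbf I+\mathbf G)^{-1}\ \ge\ \mathbb E\frac1{t+p\Gamma_2/2}.\tag{10}$$

*Hence, for every $M\ge2$ and every $p$, the Alamouti code is optimal in this class for all three criteria in (2).*

*Proof:* See Appendix E. ∎

### E. Consequences for learning

The BS in [1] knows the channels. This does not help a broadcast once the users are numerous enough.

**Corollary 8.** *Let $\mathbf h_1,\dots,\mathbf h_N$ be i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_M)$, and let $d_N$ be the 1-Wasserstein distance between their empirical law and their common law. Every complex-linear precoder that satisfies Assumption 2, even one chosen as a function of these channels, obeys*

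$$\frac1N\sum_{i=1}^N\frac1K\operatorname{tr}(\mathbf I+\mathbf G(\mathbf h_i))^{-1}\ge\mathbb E\frac1{1+p\Lambda_R}-\sqrt p\,d_N.$$

*For fixed $M$, $d_N\to0$ almost surely as $N\to\infty$.*

Next let user $i$ have the loss $F_i(\mathbf w)=\frac\mu2\|\mathbf w-\mathbf w_i^*\|^2$, let $F=\frac1N\sum_iF_i$ have minimum $F^*$, and let $2K$ divide $W$. In each round, every user forms the ZF estimate of the model and takes $S$ gradient steps of size $\eta\in(0,1/\mu)$. The BS averages the results over an error-free uplink. Channels and noises are independent across users and rounds.

**Corollary 9.** *In this setting, let Assumption 1 hold, let $\varepsilon_{\rm ZF}<\infty$, and put $\rho=(1-\eta\mu)^S$. The global model $\mathbf w_r$ after $r$ rounds satisfies*

$$\lim_{r\to\infty}\mathbb EF(\mathbf w_r)-F^*=\frac{\mu\rho^2}{2(1-\rho^2)}\cdot\frac{W\sigma_w^2}N\,\varepsilon_{\rm ZF}.$$

*Over all arrays and all complex-linear precoders of rate $R<1$ satisfying Assumption 2, the infimum of this floor is $R^{-1}\ln\frac1{1-R}$ times the floor predicted by perfect hardening.*

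*Proof:* Both corollaries are proved in Appendix F. ∎

## IV. Numerical Results

For $M=2$ and $k=2$, the precoder (6) has rate $3/4$ and

$$\mathbf A(\mathbf h)=\frac{\sqrt p}2\begin{bmatrix}\sqrt3h_1&0&0\\h_2&\sqrt2h_1&0\\0&\sqrt2h_2&h_1\\0&0&\sqrt3h_2\end{bmatrix}.$$

It is delay diversity with a square-root taper. The eigenvalues of $\mathbf G$ are $1$, $2$ and $3$ times $p\|\mathbf h\|^2/4$.

Table II evaluates (9) and (5). Its last column is the white precoder that gives each entry of $\mathbf A(\mathbf h)$ its own antenna. That precoder has $p\,\varepsilon_{\rm ZF}=1/(1-R)$, by the formula for the mean of an inverse Wishart matrix.

**TABLE II. ZF penalty $p\,\varepsilon_{\rm ZF}$, with the block length $n$ in parentheses. Perfect hardening would give 1.**

| $R$ | $M=2$ | $M=3$ | $M=4$ | $M\to\infty$ | Independent entries |
|---|---|---|---|---|---|
| 1/2 | 2.000 (2) | 1.667 (6) | 1.567 (20) | 1.386 | 2 |
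| 3/4 | 2.444 (4) | 2.124 (28) | 2.027 (220) | 1.848 | 4 |
| 9/10 | 3.143 (10) | 2.831 (190) | 2.735 (4060) | 2.558 | 10 |

At rate $9/10$, three antennas come within 0.5 dB of the limit for arbitrarily large arrays. They are about 5.5 dB better than fully independent spreading.

## V. Conclusion

We have found the exact limit of hardening for complex-linear model broadcast to single-antenna users, under an average power budget with bounded peaks. The limit depends on the rate, and no increase in array size overcomes it. Polynomial multiplication approaches it, and is exactly optimal for finite arrays at its own rates under flat power limits.

We do not know whether the two peak conditions in Assumption 2 can be dropped. We also leave open real-linear precoders outside the class of Theorem 7, and users with several antennas.

## Appendices

We use Gaussian integration by parts:

$$\mathbb E[\bar h_a\Phi]=\mathbb E[\partial\Phi/\partial h_a],\qquad\mathbb E[h_a\Phi]=\mathbb E[\partial\Phi/\partial\bar h_a].\tag{11}$$

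It holds for locally Lipschitz $\Phi$ whose derivatives grow at most polynomially, which is the case in each use below.

### A. Proofs of Lemmas 1 and 2

Write $\mathbf A=\mathbf A(\mathbf h)$. The first two identities of Lemma 1 follow from $x\varphi(x)=1-e^{-x}$ and $\mathbf A\varphi(\mathbf G)=\varphi(\tilde{\mathbf G})\mathbf A$. Since $\partial\mathbf A/\partial h_a=\mathbf A_a$ and $\partial\mathbf A^H/\partial h_a=\mathbf 0$,

$$\frac\partial{\partial h_a}\mathbf A(\mathbf A^H\mathbf A)^j=\sum_{i=0}^j\tilde{\mathbf G}^i\mathbf A_a\mathbf G^{j-i}.$$

Use orthonormal eigenbases of $\tilde{\mathbf G}$ and $\mathbf G$, and consider an entry with row eigenvalue $x$ and column eigenvalue $y$. The sum multiplies this entry of $\mathbf A_a$ by the divided difference of $t^{j+1}$ at $(x,y)$. Summing the power series of the entire function $\varphi$ gives the divided difference of $1-e^{-t}$, namely

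$$\int_0^1e^{-(1-\tau)x-\tau y}\,d\tau.$$

The operator $\mathcal J_{\mathbf h}$ multiplies the entry by the same number. This proves Lemma 1, and shows that $\mathcal J_{\mathbf h}$ is self-adjoint and positive.

Convexity of the exponential gives

$$e^{-(1-\tau)x-\tau y}=e^{-c\tau}e^{-(1-\tau)x-\tau(y-c)}\le(1-\tau)e^{-c\tau}e^{-x}+\tau e^{c(1-\tau)}e^{-y}.$$

For $0<\tau<1$, equality holds exactly when $y=x+c$. Integrating over $\tau$ proves Lemma 2. ∎

For $c=0$ we have $\alpha=\beta=1/2$. For $c>0$, direct integration gives

$$c\alpha=\gamma e^c-1,\qquad c\beta=1-\gamma,\qquad\text{where }\gamma=(1-e^{-c})/c>0.\tag{12}$$

### B. Proof of the bounds in Theorem 3

Replacing $\mathbf A_a$ by $\sqrt\theta\mathbf A_a$ and $p$ by $\theta p$, we may take $\theta=1$. Use Lemma 2 with $c=p(1-R)$. Put

$$\mathbf X=\mathbb Ee^{-\mathbf G},\qquad\tilde{\mathbf X}=\mathbb Ee^{-\tilde{\mathbf G}},\qquad\mathcal J=\mathbb E\mathcal J_{\mathbf h},\qquad Z=\tfrac1K\operatorname{tr}\mathbf X.$$

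Then $\operatorname{tr}(\mathbf I-\mathbf X)=\operatorname{tr}(\mathbf I-\tilde{\mathbf X})=K(1-Z)$. Define

$$\ell=\tfrac\alpha K\operatorname{tr}\mathbf X+\tfrac\beta n\operatorname{tr}\tilde{\mathbf X}=(\alpha+R\beta)Z+(1-R)\beta>0.$$

The main task is to prove

$$1-Z\le p\ell.\tag{13}$$

*Step 1: two matrix identities.* By (11) and Lemma 1, $\mathcal J\mathbf A_a=\mathbb E[\bar h_a\mathbf V]$. Multiplying by $\mathbf A_a^H$ on either side and summing gives

$$\sum_a\mathbf A_a^H(\mathcal J\mathbf A_a)=\mathbf I-\mathbf X,\qquad\sum_a(\mathcal J\mathbf A_a)\mathbf A_a^H=\mathbf I-\tilde{\mathbf X}.\tag{14}$$

*Step 2: weights.* Truncate eigenvalues at 2 to write

$$\alpha\mathbf X/\ell=\mathbf U+\mathbf E,\qquad\beta\tilde{\mathbf X}/\ell=\tilde{\mathbf U}+\tilde{\mathbf E},$$

where $\mathbf U=\min(\alpha\mathbf X/\ell,2)$ and $\tilde{\mathbf U}=\min(\beta\tilde{\mathbf X}/\ell,2)$. All four matrices are positive semidefinite. Let $\bar e=\frac1K\operatorname{tr}\mathbf E+\frac1n\operatorname{tr}\tilde{\mathbf E}$. The definition of $\ell$ gives

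$$\tfrac1K\operatorname{tr}\mathbf U+\tfrac1n\operatorname{tr}\tilde{\mathbf U}=1-\bar e.\tag{15}$$

Define commuting self-adjoint operators

$$\mathcal U\mathbf B=\mathbf B\mathbf U+\tilde{\mathbf U}\mathbf B,\qquad\mathcal E\mathbf B=\mathbf B\mathbf E+\tilde{\mathbf E}\mathbf B,\qquad\mathcal N=(3-\mathcal U)/2.$$

Averaging (3) gives $0\preceq\mathcal J\preceq\ell(\mathcal U+\mathcal E)$. We estimate

$$\Sigma=\sum_a\Re\langle(2-\mathcal U)\mathbf A_a,\mathcal J\mathbf A_a\rangle$$

from both sides.

*Step 3: lower estimate.* By (14),

$$\Sigma=\operatorname{tr}(\mathbf I-\mathbf U)(\mathbf I-\mathbf X)+\operatorname{tr}(\mathbf I-\tilde{\mathbf U})(\mathbf I-\tilde{\mathbf X}).$$

Both $\mathbf I-\mathbf U$ and $\mathbf I-\mathbf X$ are nonincreasing functions of $\mathbf X$. By Chebyshev's sum inequality, the first trace is at least $(1-\frac1K\operatorname{tr}\mathbf U)K(1-Z)$. Likewise, the second is at least $(1-\frac1n\operatorname{tr}\tilde{\mathbf U})K(1-Z)$. With (15),

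$$\Sigma\ge K(1-Z)(1+\bar e).\tag{16}$$

*Step 4: upper estimate.* We have $2-\mathcal U=2\mathcal N-1$. Expanding $\langle(\mathcal N-1)\mathbf B,\mathcal J(\mathcal N-1)\mathbf B\rangle\ge0$ yields

$$\Re\langle(2-\mathcal U)\mathbf B,\mathcal J\mathbf B\rangle\le\langle\mathcal N\mathbf B,\mathcal J\mathcal N\mathbf B\rangle\le\ell\langle\mathbf B,\mathcal N^2(\mathcal U+\mathcal E)\mathbf B\rangle.$$

Let $(u,v)$ be a joint eigenvalue of $(\mathcal U,\mathcal E)$. Then $0\le u\le4$, and the identity

$$4-u(3-u)^2=(4-u)(1-u)^2$$

shows that $u(3-u)^2/4\le1$. If $v>0$, one of the two truncations is active. In that case $2\le u\le4$, so $(3-u)^2/4\le1/4$. Hence $\mathcal N^2(\mathcal U+\mathcal E)\preceq1+\mathcal E/4$. By Assumption 2,

$$\Sigma\le\ell\Big[\operatorname{tr}\mathbf T+\tfrac14\operatorname{tr}\mathbf T\mathbf E+\tfrac14\operatorname{tr}\tilde{\mathbf T}\tilde{\mathbf E}\Big]\le\ell pK(1+\bar e).\tag{17}$$

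Comparing (16) and (17) proves (13).

*Step 5: conclusion.* If $R=1$, then $\ell=Z$, and (13) gives $Z\ge1/(1+p)$. If $R<1$, multiply (13) by $1-R$ and use (12):

$$(1-R)(1-Z)\le[\gamma e^c-1+R(1-\gamma)]Z+(1-R)(1-\gamma).$$

This simplifies to $1-R\le(e^c-R)Z$, which is (4).

For (5), integrate (4) using Tonelli's theorem and

$$\frac1x=\int_0^\infty e^{-\theta x}d\theta,\quad\frac1{1+x}=\int_0^\infty e^{-\theta x}e^{-\theta}d\theta,\quad\ln(1+x)=\int_0^\infty(1-e^{-\theta x})\frac{e^{-\theta}}\theta d\theta.\tag{18}$$

Finally, $\mathbb E\Lambda_R^{-1}=\sum_{j\ge1}R^{j-1}/j=R^{-1}\ln\frac1{1-R}$ for $R<1$, and $\mathbb E\Lambda_1^{-1}=\infty$. ∎

### C. Proofs of Lemma 4 and Theorem 5

*Lemma 4.* The values of $K$ and $n$ count monomials. In the chosen basis, the adjoint of multiplication by $x_a$ is $\partial_a=\partial/\partial x_a$. Euler's identity gives $\sum_a\partial_ax_a=M+k$ on $\mathcal P_k$ and $\sum_ax_a\partial_a=k+1$ on $\mathcal P_{k+1}$. So the precoder is white.

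For a unit vector $\mathbf u$, choose a unitary change of variables with $y_1=\sum_au_ax_a$. Then $\sum_a\bar u_a\partial_a=\partial/\partial y_1$, so $\mathbf G(\mathbf u)=\frac p{M+k}\frac\partial{\partial y_1}y_1$. Each monomial $y^{\boldsymbol\nu}$ is an eigenvector with eigenvalue $\frac p{M+k}(\nu_1+1)$. Counting those with $\nu_1=j$ gives (7). ∎

*Theorem 5, Step 1: an identity on the sphere.* Let $\mathbf h$ be standard complex Gaussian, $\mathbf u=\mathbf h/\|\mathbf h\|$ and $\hat{\mathbf V}(\mathbf h)=\|\mathbf h\|\mathbf V(\mathbf u)$. This function is Lipschitz, and $\hat{\mathbf V}(\zeta\mathbf h)=\zeta\hat{\mathbf V}(\mathbf h)$ for complex $\zeta$. By (11),

$$\mathbb E\langle\mathbf A(\mathbf h),\hat{\mathbf V}\rangle=\mathbb E\sum_a\langle\mathbf A_a,\partial\hat{\mathbf V}/\partial h_a\rangle.$$

The left side is $M\,\mathbb E\operatorname{tr}(\mathbf I-e^{-\mathbf G(\mathbf u)})$. At each point, the sum on the right may be evaluated in any orthonormal basis. Choose $\mathbf u,\mathbf v_2,\dots,\mathbf v_M$, and put $\mathbf B_a=\mathbf A(\mathbf v_a)$.

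The derivative along $\mathbf u$ is $\mathbf V(\mathbf u)$, by homogeneity. Along $\mathbf v_a$ the norm is constant to first order, so the derivative is $\mathcal J_{\mathbf u}\mathbf B_a$. Therefore

$$(M-1)\,\mathbb E\operatorname{tr}(\mathbf I-e^{-\mathbf G(\mathbf u)})=\mathbb E\sum_{a\ge2}\langle\mathbf B_a,\mathcal J_{\mathbf u}\mathbf B_a\rangle.\tag{19}$$

Orthonormality also gives

$$\sum_{a\ge2}\mathbf B_a^H\mathbf B_a=\mathbf T-\mathbf G(\mathbf u),\qquad\sum_{a\ge2}\mathbf B_a\mathbf B_a^H=\tilde{\mathbf T}-\tilde{\mathbf G}(\mathbf u).$$

*Step 2: a differential inequality.* Let $Z$ now denote the left side of (8), and evaluate $\mathbf G$ and $\tilde{\mathbf G}$ at $\mathbf u$. Apply (19) and Lemma 2 to the precoder $\sqrt\theta\mathbf A_a$, with $c=\theta\Delta$. Then use Assumption 3:

$$\begin{aligned}(M-1)(1-Z)&\le\frac\theta K\mathbb E\Big[\alpha\operatorname{tr}(\mathbf T-\mathbf G)e^{-\theta\mathbf G}+\beta\operatorname{tr}(\tilde{\mathbf T}-\tilde{\mathbf G})e^{-\theta\tilde{\mathbf G}}\Big]\\&\le\theta(\alpha+\beta)\frac{dZ}{d\theta}+\theta p(\alpha+R\beta)Z+\theta p(1-R)\beta.\end{aligned}\tag{20}$$

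The definitions give $p=(M+\kappa)\Delta$ and $pR=(\kappa+1)\Delta$. Substituting (12), cancelling and dividing by $\gamma$ yields

$$(e^c-1)\frac{dZ}{dc}+\big[(M+\kappa)e^c-(\kappa+1)\big]Z\ge M-1.$$

Equivalently,

$$\frac d{dc}\Big[(e^c-1)^{M-1}e^{(\kappa+1)c}Z\Big]\ge(M-1)(e^c-1)^{M-2}e^{(\kappa+1)c}.\tag{21}$$

The bracket vanishes at $c=0$. Integrate from $0$ to $c$, and in the integration variable $x$ substitute $e^x-1=(1-b)(e^c-1)$. The result is (8).

*Step 3: the polynomial precoder gives equality.* For (6), $\kappa=k$ and $\Delta=p/(M+k)$. Expanding the power in (8), the coefficient of $e^{-\theta\Delta(j+1)}$ is

$$(M-1)\binom kj\int_0^1b^j(1-b)^{M-2+k-j}db=\binom{M-2+k-j}{M-2}\Big/\binom{M+k-1}k.$$

This matches (7). Direct sums of copies and unitary changes of basis preserve $Z$.

*Step 4: uniqueness.* Suppose that (8) is an equality at $\theta_0$. By continuity, (21) and both lines of (20) are equalities for $0<\theta<\theta_0$. Since matrix exponentials of Hermitian matrices are positive definite, the precoder is white. By Lemma 2 and continuity in $\mathbf u$,

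$$\mathbf A(\mathbf v)\mathbf G(\mathbf u)-\tilde{\mathbf G}(\mathbf u)\mathbf A(\mathbf v)=\Delta\mathbf A(\mathbf v)$$

for every unit $\mathbf u$ and every $\mathbf v\perp\mathbf u$. The left side vanishes for $\mathbf v=\mathbf u$.

Rescale so that $\Delta=1$. For arbitrary $\mathbf u$ and $\mathbf v$, the left side then equals $\|\mathbf u\|^2\mathbf A(\mathbf v)-(\mathbf u^H\mathbf v)\mathbf A(\mathbf u)$. Comparing the coefficients of $v_a\bar u_bu_i$ gives

$$\mathbf A_a\mathbf A_b^H\mathbf A_i-\mathbf A_i\mathbf A_b^H\mathbf A_a=\delta_{bi}\mathbf A_a-\delta_{ab}\mathbf A_i.$$

Put $\mathbf L_{ab}=\mathbf A_a\mathbf A_b^H$, and multiply on the right by $\mathbf A_j^H$:

$$\mathbf L_{ab}\mathbf L_{ij}-\mathbf L_{ib}\mathbf L_{aj}=\delta_{bi}\mathbf L_{aj}-\delta_{ab}\mathbf L_{ij}.\tag{22}$$

Taking adjoints and relabelling gives $\mathbf L_{ib}\mathbf L_{aj}-\mathbf L_{ij}\mathbf L_{ab}=\delta_{ab}\mathbf L_{ij}-\delta_{aj}\mathbf L_{ib}$. Adding the two relations,

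$$[\mathbf L_{ab},\mathbf L_{ij}]=\delta_{bi}\mathbf L_{aj}-\delta_{aj}\mathbf L_{ib}.$$

Thus the $\mathbf L_{ab}$ represent the Lie algebra $\mathfrak{gl}_M$ on $\mathbb C^n$, with $\mathbf L_{ab}^H=\mathbf L_{ba}$. Such a representation is an orthogonal sum of irreducible ones. Each is determined up to unitary equivalence by its highest weight $(m_1,\dots,m_M)$, whose successive differences are nonnegative integers [20].

Here $m_1\ge0$, because $\mathbf L_{11}\succeq0$. A highest-weight vector is annihilated by $\mathbf L_{1j}$ for $j>1$. Applying (22) to it with $a=b=1$ and $i=j>1$ gives $(m_1+1)m_j=0$. So $m_j=0$ for $j>1$. Since $\sum_a\mathbf L_{aa}=(\kappa+1)\mathbf I$ and $\kappa+1>0$, we find that $m_1=\kappa+1$ is a positive integer, say $k+1$.

Hence $\mathbb C^n$ is a sum of copies of $\mathcal P_{k+1}$, on which $\mathbf L_{ab}=x_a\partial_b$. Stack the $\mathbf A_a$ vertically into a matrix $\mathbf S$. Then $\mathbf S\mathbf S^H=[\mathbf L_{ab}]$, and both this product and the size of $\mathbf S$ agree with those of a direct sum of copies of (6). Two matrices of equal size with the same product $\mathbf S\mathbf S^H$ differ by a unitary right factor. ∎

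### D. Proof of Corollary 6 and of tightness in Theorem 3

Write $\mathbf h=\sqrt{\Gamma_M}\,\mathbf u$ with independent factors. Apply (8) at $\theta\Gamma_M$, take expectations, and integrate against $\omega$ or as in (18). This proves optimality. Equality for a criterion in (2) forces equality in (8) at some argument, so Theorem 5 identifies the optimal precoders.

To obtain (9), integrate the right side of (8) over $\theta$ with $\kappa=k$. The substitutions $q=e^{-\theta\Delta}$ and $x=1-b$ give

$$\frac{M-1}{\Delta(k+1)}\int_0^1x^{M-2}\frac{1-x^{k+1}}{1-x}dx=\frac{M-1}{pR}\sum_{j=M-1}^{M+k-1}\frac1j.$$

Multiplying by $\mathbb E\Gamma_M^{-1}=1/(M-1)$ gives (9).

We turn to Theorem 3. At $R=1$, the choice $\mathbf A_1=\sqrt p\,\mathbf I$ gives $\mathbf G=p|h_1|^2\mathbf I$ and equality throughout.

For rational $R<1$, the number $k+1=(M-1)R/(1-R)$ is a positive integer for infinitely many $M$. Use (6) along this sequence. By (7), a uniformly chosen eigenvalue has the law of $\frac{p\Gamma_M}{M+k}(J+1)$, where $J$ is independent of $\Gamma_M$ and

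$$\Pr\{J=0\}=\frac{M-1}{M+k-1}\to1-R,\qquad\frac{\Pr\{J=j+1\}}{\Pr\{J=j\}}=\frac{k-j}{M-2+k-j}\to R.$$

Also $\Gamma_M/(M+k)\to1-R$ in probability. So the eigenvalue converges in law to $p\Lambda_R$. This settles (4) and the MMSE, whose test functions are bounded and continuous. The eigenvalue has mean $p$, so $\ln(1+x)$ is uniformly integrable and $\mathcal I$ converges too. Finally, the sum in (9) tends to $\ln\frac1{1-R}$. ∎

### E. Proof of Theorem 7

By scaling, take $p=2$. Write $\mathbf A=\mathbf A(\mathbf h)$, so that $\mathbf G=\frac12(\mathbf A^H\mathbf A+\mathbf A^T\bar{\mathbf A})$. Put

$$\mathbf Q=(t\mathbf I+\mathbf G)^{-1},\qquad\mathbf P=\mathbf I-\tfrac12\mathbf A\mathbf Q\mathbf A^H,\qquad\mathbf S_a=\mathbf A_a\mathbf Q\mathbf A^T.$$

The matrix $\mathbf Q$ is real symmetric, so $\operatorname{tr}\mathbf G\mathbf Q=\sum_ah_a\operatorname{tr}\mathbf A_a\mathbf Q\mathbf A^H$. Also

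$$\partial\mathbf Q/\partial\bar h_a=-\tfrac12\mathbf Q(\mathbf A_a^H\mathbf A+\mathbf A^T\bar{\mathbf A}_a)\mathbf Q.$$

Hence (11) gives

$$\mathbb E\operatorname{tr}\mathbf G\mathbf Q=\mathbb E\sum_a\langle\mathbf P\mathbf A_a,\mathbf A_a\mathbf Q\rangle-\tfrac12\mathbb E\sum_a\operatorname{tr}\mathbf S_a\bar{\mathbf S}_a.\tag{23}$$

Let $\mathbf D$ be $\mathbf A/\sqrt2$ stacked above $\bar{\mathbf A}/\sqrt2$. It is square, and $\mathbf D^H\mathbf D=\mathbf G$. The matrix $\mathbf I-\mathbf D\mathbf Q\mathbf D^H=t(t\mathbf I+\mathbf D\mathbf D^H)^{-1}$ therefore has the eigenvalues of $t\mathbf Q$. Its diagonal blocks are $\mathbf P$ and $\bar{\mathbf P}$, so $2\operatorname{tr}\mathbf P^2\le t^2\operatorname{tr}\mathbf Q^2$.

By Cauchy–Schwarz, $\mathbf T\preceq2\mathbf I$ and $\tilde{\mathbf T}\preceq4\mathbf I$,

$$\Big|\sum_a\langle\mathbf P\mathbf A_a,\mathbf A_a\mathbf Q\rangle\Big|\le\big(\operatorname{tr}\tilde{\mathbf T}\mathbf P^2\cdot\operatorname{tr}\mathbf T\mathbf Q^2\big)^{1/2}\le2t\operatorname{tr}\mathbf Q^2,$$

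$$\tfrac12\Big|\sum_a\operatorname{tr}\mathbf S_a\bar{\mathbf S}_a\Big|\le\tfrac12\sum_a\|\mathbf S_a\|_F^2\le\|\mathbf Q\mathbf A^T\|_F^2=\operatorname{tr}\mathbf Q-t\operatorname{tr}\mathbf Q^2.$$

Let $m(t)=\frac1{2n}\mathbb E\operatorname{tr}\mathbf Q$. Then (23) implies $1-tm\le m-tm'$, that is,

$$\frac d{dt}\frac{e^{-t}m(t)}t\le-\frac{e^{-t}}{t^2}.$$

Integrate from $t$ to infinity, using $0\le m(t)\le1/t$, and then integrate by parts:

$$m(t)\ge t\int_0^\infty\frac{e^{-x}}{(t+x)^2}dx=\int_0^\infty\frac{xe^{-x}}{t+x}dx.$$

This proves (10) for $p=2$, and hence for all $p$. The MMSE is the case $t=1$, and the ZF error is the limit $t\downarrow0$. For the mutual information, use $\ln(1+x)=\int_1^\infty(\frac1t-\frac1{t+x})dt$. ∎

### F. Proofs of Corollaries 8 and 9

*Corollary 8.* Fix a precoder and let $g(\mathbf h)=\frac1K\operatorname{tr}(\mathbf I+\mathbf G(\mathbf h))^{-1}$. The function $s\mapsto1/(1+s^2)$ is 1-Lipschitz. By Mirsky's inequality, the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Thus

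$$|g(\mathbf h)-g(\mathbf h')|\le K^{-1/2}\|\mathbf A(\mathbf h-\mathbf h')\|_F\le(\operatorname{tr}\mathbf T/K)^{1/2}\|\mathbf h-\mathbf h'\|\le\sqrt p\,\|\mathbf h-\mathbf h'\|.$$

The empirical and Gaussian means of $g$ therefore differ by at most $\sqrt p\,d_N$, for all admissible precoders at once. Apply (5). Empirical laws of integrable i.i.d. vectors converge almost surely in 1-Wasserstein distance, so $d_N\to0$. ∎

*Corollary 9.* The ZF errors $\mathbf e_i$ have mean zero and are independent of each other and of $\mathbf w_r$. They satisfy $\mathbb E\|\mathbf e_i\|^2=W\sigma_w^2\varepsilon_{\rm ZF}$. With $\mathbf w^*=\frac1N\sum_i\mathbf w_i^*$,

$$\mathbf w_{r+1}-\mathbf w^*=\rho(\mathbf w_r-\mathbf w^*)+\frac\rho N\sum_i\mathbf e_i.$$

Take second moments, sum the geometric series, and use $F(\mathbf w)-F^*=\frac\mu2\|\mathbf w-\mathbf w^*\|^2$. The statement about the infimum follows from Theorem 3. ∎
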